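# Minimax Rates for Spectral Based Linear Q-Learning: Horizon, Margin and Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Lin, Fan and Wang (2025) bounded the generalization error of adaptive spectral based linear Q-learning by $n^{-(r+1/2)/(2r+s+1)}$, times logarithms of the sample size and the dimension and a constant that is factorial in the horizon $T$. Here $r$ measures regularity and $s$ measures capacity. We improve this result in two directions. First, a new adaptive rule removes both logarithms from the leading term and reduces the constant to $O(T\mu^{T/2})$, where $1/\mu$ bounds the logging probabilities from below. For $0<s<1$, this is optimal up to the factor $T$. Second, under a margin condition with exponent $\alpha\ge0$ and for $r+s>0$, we show that the minimax rate is $n^{-(1+\alpha)\kappa}$, where $\kappa$ is the largest of three explicit exponents. This is polynomially faster than the earlier rate exactly when $\alpha(2r+s)>2(1-s)$. It is attained, up to logarithms, without knowledge of $r$, $s$ or $\alpha$. All upper bounds are dimension free, allow dependent trajectories, and require only the optimal Q-functions to be linear.

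## 1. Introduction

Many sequential decisions in health care, pricing and recommendation must be learned from logged records. Linear Q-learning suits these settings because each action receives a score whose coefficients can be audited. The practical question is how many records are needed before the learned policy can be trusted.

Yi et al. (2025) gave an answer for linear Q-learning regularized by a spectral filter. Their setting has $T$ stages, $d$ features, logging probabilities at least $1/\mu$, a regularity exponent $r$ and a capacity exponent $s$. For $\delta$ not too small, their main theorem bounds the generalization error of an adaptive algorithm, with probability $1-\delta$, by a quantity of order
$$
C(T,\mu)\,|D|_\gamma^{-\kappa_0}\,\log|D|_\gamma\,(\log d)^{2/\gamma_0}\log^2\frac2\delta,\qquad \kappa_0=\frac{r+1/2}{2r+s+1}, \tag{1}
$$
with a further power of $\log(2/\delta)$ when $r>1/2$. Here $|D|_\gamma\asymp|D|/(\log|D|)^{1/\gamma_0}$ is the effective size of a mixing dataset $D$, and $C(T,\mu)$ grows at least like $\mu^{T/2}+(T+1)!$. Under a margin condition with exponent $\alpha$, their Remark 1 gives the exponent $(1+\alpha)\kappa_1$, with $\kappa_1$ as below. They give no lower bound.

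We show that the correct exponent is $(1+\alpha)\kappa$, where
$$
\kappa=\max\{\kappa_1,\kappa_2,\kappa_3\},\quad
\kappa_1=\frac{2r+1}{(2r+s+1)(2+\alpha)},\quad
\kappa_2=\frac{2r+1}{4r+4+\alpha},\quad
\kappa_3=\frac{r}{2r+1}. \tag{2}
$$
Our contributions are as follows.

- On the side of method, we give two algorithms. The first runs Q-learning separately for each regularization parameter and selects afterwards, so selection errors never propagate. The second learns each stage on its own fold of the data and adapts the regularization to the individual decision.
- On the side of guarantees, Theorem 1 replaces (1) by a dimension-free bound with leading term $T\mu^{T/2}|D|_\gamma^{-\kappa_0}$, valid for every $\delta$. Theorem 2 attains the exponent $(1+\alpha)\kappa$.
- On the side of limits, Theorem 3 shows that neither this exponent nor, for $s<1$, the factor $\mu^{T/2}$ can be improved by any algorithm.

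Section 2 presents the setting and earlier work. Section 3 describes the algorithms, Section 4 states the results, and Section 5 concludes. The proofs are in the appendices. The paper is theoretical and reports no experiments.

## 2. Problem setting and related work

This section fixes the model, explains the origin of the three exponents, and reviews the literature.

### 2.1. Formulation: batch Q-learning as multi-stage regression

At stage $t=1,\dots,T$, the decision maker sees the history $H_t=(S_{1:t},A_{1:t-1})$ and chooses $A_t$ from a finite set $\mathcal A_t$. The reward $R_t$ is a function of $H_{t+1}$. With $V^*_{T+1}=0$, put
$$
Q_t^*(h,a)=E[R_t+V_{t+1}^*(H_{t+1})\mid H_t=h,A_t=a],\qquad V_t^*(h)=\max_aQ_t^*(h,a),
$$
and $\operatorname{gap}_t(h,a)=V_t^*(h)-Q_t^*(h,a)$. The generalization error of a policy $\pi$ is
$$
\mathcal E(\pi)=E[V_1^*(S_1)]-E_\pi\Big[\sum_{t=1}^TR_t\Big].
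$$

The dataset $D$ contains $|D|$ trajectories. Each has the law $P$ generated by an unknown logging policy $p_t(a\mid h)$. We assume throughout that, for known feature maps $x_t$ with values in $\mathbb R^d$,
$$
Q_t^*(h,a)=\langle x_t(h,a),\theta_t^*\rangle . \tag{3}
$$
Thus $\theta_t^*$ is the regression coefficient of $R_t+V^*_{t+1}(H_{t+1})$ on $X_t=x_t(H_t,A_t)$. Write $\Sigma_t=E[X_tX_t^\top]$ and $\|z\|_A^2=z^\top Az$. An unmarked norm is the Euclidean or operator norm.

### 2.2. Underlying phenomenon: estimation accuracy versus decision quality

The following one-stage calculation motivates (2). A spectral estimate with parameter $\lambda$ has a bias of mean square $O(\lambda^{2r+1})$ and pointwise size $O(\lambda^r)$. Its noise has mean square $O(\lambda^{-s}/n)$ and variance $O(1/(n\lambda))$ at each fixed point.

Under the margin condition, an error of mean square $\Delta^{2+\alpha}$ and an error of pointwise size $\Delta$ both cost about $\Delta^{1+\alpha}$. Bias and noise need not be measured in the same way, which leads to three regimes.

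**Table 1.** The three regimes.

| Regime | Range | Bias measured | Noise measured | Parameter $\lambda_n$ | $\kappa$ |
|---|---|---|---|---|---|
| I | $\alpha(2r+s)\le2(1-s)$ | in mean square | in mean square | $n^{-1/(2r+s+1)}$ | $\kappa_1$ |
| II | $\alpha(2r+s)>2(1-s)$, $r\alpha\le1$ | in mean square | pointwise | $n^{-(2+\alpha)/(4r+4+\alpha)}$ | $\kappa_2$ |
| III | $r\alpha>1$ | pointwise | pointwise | $n^{-1/(2r+1)}$ | $\kappa_3$ |

The ranges follow from two equivalences: $\kappa_2>\kappa_1$ if and only if $\alpha(2r+s)>2(1-s)$, and $\kappa_3>\kappa_2$ if and only if $r\alpha>1$. For $s>0$, Regimes II and III use less regularization than is best for prediction.

### 2.3. Related work

**2.3.1. Batch Q-learning.** Murphy (2005) related the generalization error to regression errors. Wang et al. (2023) analyzed kernel Q-learning by integral operators. Yi et al. (2025), the closest work, added spectral filters, adaptivity and mixing data, building on Blanchard and Zadorozhnyi (2019). Their Eq. (9) takes the conditional mean of the *fitted* response to be linear, a form of Bellman completeness that we do not need. Wang et al. (2021) proved exponential lower bounds under realizability and a different coverage condition. Van der Laan and Kallus (2025) avoid completeness in policy evaluation by occupancy weighting.

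**2.3.2. Fast rates under a margin.** Audibert and Tsybakov (2007) showed how mean-square, uniform and pointwise error bounds each yield fast classification rates. The mean-square route was used for treatment rules by Qian and Murphy (2011), and it gives $\kappa_1$. Cabannes et al. (2021) used the uniform route for kernel ridge regression. Without an additional embedding assumption, it gives the one-stage exponent $(1+\alpha)r/(2r+s+1)$. Hu et al. (2021) used pointwise bounds in offline reinforcement learning, including linear models of fixed dimension, and Wang et al. (2026) treated continuous actions given $n^{-1/2}$-accurate estimates.

One-stage lower bounds for particular kernels appear in Lai et al. (2024) and Barnhard et al. (2026). Tuo and Zou (2024) studied undersmoothing for point evaluations. To our knowledge, the full rate (2) is new even for $T=1$.

**2.3.3. Adaptive parameter selection.** Our global rule has the form introduced by Goldenshluger and Lepski (2011); see Mücke (2018) for balancing rules in spectral regression. Our local rule is a variant of the confidence interval method of Goldenshluger and Nemirovski (1997). Fixing later decision rules and evaluating them afresh follows Bagnell et al. (2003). Separating the data that choose an action from the data that evaluate it follows van Hasselt (2010).

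## 3. Methodology

This section introduces the common ingredients and then the two algorithms. Features and rewards are scaled so that $\|x_t\|\le1$ and $|R_t|\le1$.

### 3.1. Road-map: spectral regression on a thinned sample

**Definition 1.** A family $g_\lambda:[0,1]\to[0,1/\lambda]$, $0<\lambda\le1$, is a *filter with qualification* $\nu_g$ if $\sigma g_\lambda(\sigma)\le1$ and $(1-\sigma g_\lambda(\sigma))\sigma^\nu\le\gamma_\nu\lambda^\nu$ for all $0<\nu\le\nu_g$, with constants $\gamma_\nu$.

This covers the three filters of Yi et al. (2025): ridge regression ($\nu_g=1$), spectral cut-off and gradient descent (both $\nu_g=\infty$). It also covers $g_\lambda(\sigma)=1/\max\{\sigma,\lambda\}$, which has $\nu_g=\infty$.

To weaken dependence, we keep every $m$-th trajectory. For independent data, $m=1$. Given $n$ retained trajectories, write $x_{i,t}(a)=x_t(H_{i,t},a)$ and $x_{i,t}=x_{i,t}(A_{i,t})$, and define
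$$
\widehat\Sigma_t=\frac1n\sum_ix_{i,t}x_{i,t}^\top,\qquad
\widehat\Gamma_t=\frac1n\sum_i\sum_{a\in\mathcal A_t}x_{i,t}(a)x_{i,t}(a)^\top,\qquad
\widehat\Sigma_{t,\lambda}=\widehat\Sigma_t+\lambda I,
$$
$$
\widehat{\mathcal N}_t(\lambda)=\operatorname{Tr}(\widehat\Sigma_t\widehat\Sigma_{t,\lambda}^{-1}),\qquad
\mathcal G_{t,\lambda}y=g_\lambda(\widehat\Sigma_t)\,\frac1n\sum_ix_{i,t}y_i\quad(y\in\mathbb R^n).
$$
For a confidence parameter $\ell\ge2$, set
$$
\omega=\frac{12T\ell}{n},\qquad \lambda_0=T\omega,\qquad \Lambda_0=\{2^k\lambda_0:k=0,1,\dots\}\cap(0,1],\qquad |z|_t=\|z\|_{\widehat\Sigma_{t,\omega}} .
$$
Terms with stage index $T+1$ are zero.

### 3.2. Algorithm design: global and local selection

**Algorithm 1 (global selection).** *Input:* $D$, $\delta$, a filter and the spacing $m$.

1. Set $n=\lfloor|D|/m\rfloor$ and $\ell=\log(12Tn^2/\delta)$. If $\lambda_0>1$, set all $\hat\theta_t=0$ and go to step 4.
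2. For $t=T,\dots,1$ and each $\lambda\in\Lambda_0$, compute
$$
\theta_{t,\lambda}=\mathcal G_{t,\lambda}\Big(R_{i,t}+\max_a\langle x_{i,t+1}(a),\theta_{t+1,\lambda}\rangle\Big)_{i\le n},
$$
$$
\mathcal W_t(\lambda)=10(T-t+1)\sqrt{\frac{\widehat{\mathcal N}_t(\lambda)+\ell}{n}}+\rho_{t+1}\mathcal W_{t+1}(\lambda),
$$
where $\rho_t^2=(1+1/T)\,\|\widehat\Sigma_{t,\omega}^{-1/2}\widehat\Gamma_t\widehat\Sigma_{t,\omega}^{-1/2}\|$.
3. For each $t$, let $\hat\theta_t=\theta_{t,\hat\lambda_t}$, where $\hat\lambda_t\in\Lambda_0$ minimizes
$$
\operatorname{crit}_t(\lambda)=2\mathcal W_t(\lambda)+\max_{\lambda'\in\Lambda_0,\ \lambda'\le\lambda}\big(|\theta_{t,\lambda}-\theta_{t,\lambda'}|_t-2\mathcal W_t(\lambda')\big)_+ .
$$
4. Return $\hat\pi_t(h)\in\arg\max_a\langle x_t(h,a),\hat\theta_t\rangle$.

Algorithm 1 returns one coefficient vector per stage and aims at prediction accuracy. The next algorithm aims at decision quality.

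**Algorithm 2 (cross-fitting and local selection).** *Input:* $D$, the spacing $m$ and a finite grid $\Lambda\subset[\lambda_0,1]$.

Split the retained trajectories into $T$ folds of size $n=\lfloor|D|/(mT)\rfloor$. Set $\ell=\log^2n$, $g_\lambda(\sigma)=1/\max\{\sigma,\lambda\}$ and $\underline\lambda=\min\Lambda$. For $t=T,\dots,1$, perform the following steps, computing all sample quantities on fold $t$.

1. For $j>t$, put $\bar x_{i,j}=\sum_a\phi_j(a\mid H_{i,j})x_{i,j}(a)$, using the weights $\phi_j$ already learned. For $j=T,\dots,t$, define $y_j\in\mathbb R^n$ by
$$
y_{i,j}=R_{i,j}+\langle\bar x_{i,j+1},\mathcal G_{j+1,\underline\lambda}\,y_{j+1}\rangle .
$$
2. For $\lambda\in\Lambda$, put $\theta_{t,\lambda}=\mathcal G_{t,\lambda}y_t$ and $\psi_\lambda(x)=n^{-1/2}\|x\|_{\widehat\Sigma_{t,\lambda}^{-1}}$. Let $I_\lambda(x)$ be the closed interval with center $\langle x,\theta_{t,\lambda}\rangle$ and radius $\ell\psi_\lambda(x)$.
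3. To define the score $q_t(x)$, start at the center of $I_{\max\Lambda}(x)$ and project successively onto the intervals $I_\lambda(x)$, in decreasing order of $\lambda$.
4. Define probability weights by
$$
\phi_t(a\mid h)\propto\Big(q_t(x_t(h,a))-\max_{a'}q_t(x_t(h,a'))+\frac1n\Big)_+ .
$$

Return $\hat\pi_t(h)\in\arg\max_aq_t(x_t(h,a))$.

If $\Lambda$ is a single point, $q_t$ is linear. Otherwise each score is one of the linear scores, possibly shifted by its confidence radius. Neither algorithm uses the logging probabilities.

## 4. Theoretical behavior

We first list the assumptions. Let the *record* $Z_i$ be the vector that stacks $x_{i,t}$, $(x_{i,t}(a))_{a\in\mathcal A_t}$ and $R_{i,t}$ over all stages of the $i$-th trajectory in $D$. Define
$$
\tau_j=\sup_i\ \sup_{f\ 1\text{-Lipschitz}}\big\|E[f(Z_{i+j})\mid Z_1,\dots,Z_i]-Ef(Z_{i+j})\big\|_\infty .
$$

**Assumption 1.** $\tau_j\le c_0\exp(-(b_0j)^{\gamma_0})$ for known $c_0\ge0$ and $b_0,\gamma_0>0$.

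Independent data have $c_0=0$. Yi et al. (2025) impose geometric $\tau$-mixing on stagewise feature–response pairs, including the responses produced by their algorithm. We impose it on the raw records, so that it does not refer to an algorithm. Our version is not formally implied by theirs. The remaining assumptions are theirs, after scaling.

**Assumption 2.** $\|x_t(h,a)\|\le1$ and $|R_t|\le1$.

**Assumption 3.** For some $r\ge0$ and $C_1\ge1$, $\theta_t^*=\Sigma_t^rv_t$ with $\|v_t\|\le C_1$.

**Assumption 4.** For some $s\in[0,1]$ and $C_0\ge1$, $\mathcal N_t(\lambda):=\operatorname{Tr}(\Sigma_t(\Sigma_t+\lambda I)^{-1})\le C_0\lambda^{-s}$ for all $\lambda>0$.

**Assumption 5.** For some $\mu\ge2$, $p_t(a\mid h)\ge1/\mu$ for all $t,h,a$.

Assumption 4 always holds with $s=1$. The restriction $\mu\ge2$ is automatic once some stage offers two actions.

**Theorem 1.** *Let Assumptions 1–5 hold, let $\nu_g\ge r+1/2$ and let $\delta\in(0,1)$. Run Algorithm 1 with a spacing such that $\tau_m\le|D|^{-2}$, and suppose $n\ge C_1$. With probability at least $1-\delta$,*
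$$
\|\hat\theta_t-\theta_t^*\|_{\Sigma_t}\le C\mu^{(T-t)/2}\epsilon_n\quad\text{for all }t,\qquad
\mathcal E(\hat\pi)\le C\,T\mu^{T/2}\epsilon_n,
$$
*where*
$$
\epsilon_n=n^{-\frac{r+1/2}{2r+s+1}}+T\sqrt{\frac{\log(12Tn^2/\delta)}{n}}
$$
*and $C$ depends only on $r$, $C_0$, $C_1$ and the filter.*

A spacing $m=O((\log|D|)^{1/\gamma_0})$ suffices, so $n$ is at least of order $|D|_\gamma$. Compared with (1), the factorial constant, the dimension and the restriction on $\delta$ have disappeared. For $s>0$, the second term of $\epsilon_n$ is of lower order, so adaptation costs no logarithm. The algorithm knows none of $r,s,\mu,C_0,C_1$.

For faster rates, let $\operatorname{mar}_t(h)$ be the smallest positive value of $\operatorname{gap}_t(h,\cdot)$, or $\infty$ if there is none.

**Assumption 6.** For some $\alpha\ge0$ and $C_m\ge1$, $P(\operatorname{mar}_t(H_t)\le u)\le C_mu^\alpha$ for all $t$ and all $u>0$.

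This condition allows ties between optimal actions. It is vacuous for $\alpha=0$, in which case $\kappa=\kappa_0$.

**Theorem 2.** *Let Assumptions 1–6 hold with $r+s>0$. There are constants $C$ and $n_0$, depending only on $T,\mu,r,s,\alpha,C_0,C_1,C_m$, such that Algorithm 2 satisfies the following for $n\ge n_0$.*

*(a) If $\Lambda=\{\lambda_n\}$, with $\lambda_n$ from Table 1, and $\tau_m\le|D|^{-(T+2)^2-\alpha}$, then*
$$
E\,\mathcal E(\hat\pi)\le C\,n^{-(1+\alpha)\kappa}.
$$

*(b) If $\Lambda=\Lambda_0$ and $\tau_m\le|D|^{-\log|D|}$, then*
$$
E\,\mathcal E(\hat\pi)\le C\,(\log n)^{T+2+2\alpha}\,n^{-(1+\alpha)\kappa}.
$$

For fixed $T$, one can take $n\asymp|D|_\gamma$ in (a) and $n\asymp|D|/(\log|D|)^{2/\gamma_0}$ in (b). For independent data, $n=\lfloor|D|/T\rfloor$. Part (b) uses none of $r,s,\alpha,\mu$.

Outside Regime I, the exponent strictly exceeds that of Yi et al. (2025). For $s>0$, it also strictly exceeds that of the uniform route. In particular, without a capacity assumption ($s=1$), it exceeds both for every $\alpha>0$.

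**Table 2.** Examples of rates, ignoring logarithms.

| $(r,s,\alpha)$ | Yi et al. (2025) | Uniform route, $T=1$ | Theorems 2 and 3 |
|---|---|---|---|
| $(0,1,1)$ | $n^{-1/3}$ | no rate | $n^{-2/5}$ |
| $(1/2,1,2)$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-3/4}$ |
| $(1,1,3)$ | $n^{-3/5}$ | $n^{-1}$ | $n^{-4/3}$ |

To state the lower bounds, fix $T,\mu,r,s$. Let $\mathcal P_\alpha$ be the class of problems, of any dimension, that satisfy (3) and Assumptions 2–6 with $C_0=C_1=C_m=1$. The infima below range over all rules that map $n$ independent trajectories to a policy. These rules may know the features and the logging policy.

**Theorem 3.** *(a) For all $\alpha\ge0$ and $n\ge1$,*
$$
\inf_{\hat\pi}\sup_{\mathcal P_\alpha}E\,\mathcal E(\hat\pi)\ge\tfrac18\,2^{-(r+2)(1+\alpha)}\,n^{-(1+\alpha)\kappa}.
$$

*(b) If $s<1$ and $n\ge\mu^{T(2r+s+1)/(1-s)}$, then*
$$
\inf_{\hat\pi}\sup_{\mathcal P_0}E\,\mathcal E(\hat\pi)\ge\tfrac1{23}\,\mu^{T/2}n^{-\kappa_0}.
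$$

Theorems 2(a) and 3(a) determine the minimax rate up to a constant whenever $r+s>0$. Theorem 3(b) shows that, for $0<s<1$ and large $n$, Theorem 1 is optimal in $n$, $\mu$ and $T$ up to a factor of order $T$.

## 5. Conclusion and future work

We have determined the minimax generalization error of linear Q-learning under regularity, capacity and margin conditions. Without a margin, the price of the horizon is essentially $\mu^{T/2}$ when $0<s<1$. With a margin there are three regimes, and two of them allow polynomially faster learning than mean-square analysis suggests.

Our guarantees concern the two algorithms above, not the stopping rule of Yi et al. (2025). We do not know whether the factor $T$ in Theorem 1 or the logarithms in Theorem 2(b) are necessary. The sharp dependence on the horizon when $\alpha>0$ or $s=1$ also remains open.

## Appendix A. Theoretical challenges

**Challenge 1: Constants compound over stages.** A constant lost at each stage becomes exponential in $T$. In the norm $|\cdot|_t$, one backward step amplifies errors by only $(1+O(1/T))\sqrt\mu$. The underlying operator bound holds for every response vector, so the same data can be reused and no completeness is needed.

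**Challenge 2: Maximization turns noise into bias.** In Regimes II and III, the mean-square error of the undersmoothed estimates can be too large to pass to the previous stage as a bias. Cross-fitting makes the propagated noise a martingale, which remains small at each fixed point. Apart from regularization bias, only the gaps of the selected actions are propagated in mean square.

**Challenge 3: Pointwise bounds need conditionally centered noise.** This can fail for mixing data. We couple the thinned sample with an independent one and show that the computations are stable under the coupling. The soft weights $\phi_t$ serve this purpose.

## Appendix B. Proofs

We first establish the key lemmas and then prove the three theorems in order. Put $\beta=2r+1$, $M_t=T-t+1$ and $\|f\|_n^2=n^{-1}\sum_if_i^2$. Define the noise and the bias by
$$
\varepsilon_{i,t}=R_{i,t}+\max_a\langle x_{i,t+1}(a),\theta^*_{t+1}\rangle-\langle x_{i,t},\theta_t^*\rangle,\qquad
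b_{t,\lambda}=\big(g_\lambda(\widehat\Sigma_t)\widehat\Sigma_t-I\big)\theta_t^* .
$$

For independent trajectories, let $\mathcal F_t$ be generated by $(H_{i,t},A_{i,t})_{i\le n}$. Given $\mathcal F_t$, the $\varepsilon_{i,t}$ are independent and centered, and each lies in an interval of length $2M_t$. Hoeffding's lemma gives, for $\mathcal F_t$-measurable $v\in\mathbb R^n$,
$$
E[\exp(v^\top\varepsilon_t)\mid\mathcal F_t]\le\exp(M_t^2\|v\|^2/2). \tag{4}
$$

Assumption 5 gives $|\mathcal A_t|\le\mu$ and
$$
E\sum_ax_t(H_t,a)x_t(H_t,a)^\top\preceq\mu\Sigma_t . \tag{5}
$$
It also shows that the law of $H_t$ under any policy has density at most $\mu^{t-1}$ with respect to its law under $P$. Telescoping gives $\mathcal E(\pi)=\sum_tE_\pi\operatorname{gap}_t(H_t,A_t)$, as in Murphy (2005). Hence, for $p=1,2$,
$$
\mathcal E(\pi)\le\sum_{t=1}^T\Big(\mu^{t-1}E\big[\operatorname{gap}_t(H_t,\pi_t(H_t))^p\big]\Big)^{1/p}. \tag{6}
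$$

### B.1. Key lemmas

**Lemma 1.** *On an enlarged probability space there are independent copies $Z_1',Z_2',\dots$ of $Z_1$ and a filtration $(\mathcal M_i)$, to which $(Z_{im},Z_i')$ is adapted, such that $E[\|Z_{im}-Z_i'\|\mid\mathcal M_{i-1}]\le\tau_m$.*

*Proof.* We use the conditional Kantorovich–Rubinstein theorem (Dedecker and Prieur 2004). Let $Z$ be a bounded random vector, $\mathcal M$ a $\sigma$-field, and $U$ a uniform variable independent of $\mathcal M\vee\sigma(Z)$. Then there is an $\mathcal M\vee\sigma(Z,U)$-measurable copy $Z'$ of $Z$, independent of $\mathcal M$, such that $E[\|Z-Z'\|\mid\mathcal M]$ equals the Wasserstein-1 distance between the conditional and unconditional laws of $Z$.

Take independent uniform variables $U_i$, independent of the data. Apply the theorem successively to $Z_{im}$ with $\mathcal M_{i-1}=\sigma(Z_{km},U_k:k<i)$. The Wasserstein distance is a supremum over a countable family of 1-Lipschitz functions, so it is at most $\tau_m$ almost surely. ∎

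The next proof uses the trace device of Hsu et al. (2012a).

**Lemma 2.** *Let $W_1,\dots,W_n$ be i.i.d. positive semidefinite matrices of trace at most 1, with mean $W$ and average $\widehat W$. For $0<\eta\le1$, $\ell\ge2$ and either fixed sign, with probability at least $1-2ne^{-\ell}$,*
$$
\pm(\widehat W-W)\preceq\eta W+\frac{\ell}{\eta n}I .
$$

*Proof.* Put $Y_i=\pm\eta(W_i-W)$ and $A=\sum_iY_i-n\eta^2W$. Since $\|Y_i\|\le1$,
$$
\log Ee^{Y_i}\preceq Ee^{Y_i}-I\preceq EY_i^2\preceq\eta^2W.
$$
For fixed symmetric $B$ and random symmetric $Y$, one has $E\operatorname{Tr}e^{B+Y}\le\operatorname{Tr}\exp(B+\log Ee^Y)$ (Tropp 2012, Corollary 3.3). Applying this $n$ times gives $E\operatorname{Tr}e^A\le\operatorname{Tr}I$. Therefore $E\operatorname{Tr}(e^A-I-A)\le-E\operatorname{Tr}A\le n$.

The function $e^u-1-u$ is nonnegative, and it is at least $e^\ell/2$ for $u\ge\ell$. Markov's inequality gives $A\preceq\ell I$ with the stated probability. ∎

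**Lemma 3.** *Suppose $\tau_m\le n^{-2}$, $n\ge C_1$ and $\lambda_0\le1$. Let $\Lambda\subset[\lambda_0,1]$ have at most $n$ points, and put $z_t=n^{-1}\sum_ix_{i,t}\varepsilon_{i,t}$. There is an event $\Omega$ of probability at least $1-12Tn^2e^{-\ell}$ on which, for all $t$ and all $\lambda\in\Lambda$,*
$$
\Sigma_t\preceq2\widehat\Sigma_{t,\omega},\qquad
\widehat\Gamma_t\preceq(1+2/T)\mu\,\widehat\Sigma_{t,\omega},\qquad
\|\widehat\Sigma_t-\Sigma_t\|\le4\sqrt{\ell/n}, \tag{7}
$$
$$
\widehat{\mathcal N}_t(\lambda)\le4\mathcal N_t(\lambda)+1,\qquad
\|z_t\|_{\widehat\Sigma_{t,\lambda}^{-1}}\le5M_t\sqrt{(\widehat{\mathcal N}_t(\lambda)+\ell)/n}. \tag{8}
$$

*Proof.* We drop the index $t$. Primes denote quantities computed from the records of Lemma 1, which have the law of the records of independent trajectories.

*Step 1: the independent sample.* Let $\eta=1/(2T)$. Lemma 2 and (5) give
$$
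(1-\eta)\Sigma\preceq\widehat\Sigma'+\frac{2T\ell}nI,\qquad
\mu^{-1}\widehat\Gamma'\preceq(1+\eta)\Sigma+\frac{2T\ell}nI. \tag{9}
$$
Lemma 2 with $\sqrt{\ell/n}$ in place of $\eta$ gives $\|\widehat\Sigma'-\Sigma\|\le2\sqrt{\ell/n}$.

By (9), $\Sigma+\lambda I\preceq2\widehat\Sigma'_\lambda$. Apply Lemma 2, with parameter 1, to the scalars $\lambda x_i'^\top(\Sigma+\lambda I)^{-1}x_i'$. This yields
$$
\widehat{\mathcal N}'(\lambda)\le2\operatorname{Tr}\big(\widehat\Sigma'(\Sigma+\lambda I)^{-1}\big)\le4\mathcal N(\lambda)+\frac{2\ell}{n\lambda}\le4\mathcal N(\lambda)+\frac16 .
$$

For the noise we follow Hsu et al. (2012b). Let $A$ have entries $n^{-1}x_i'^\top(\widehat\Sigma_\lambda')^{-1}x_k'$. Then $0\preceq A\preceq I$, $\operatorname{Tr}A=\widehat{\mathcal N}'(\lambda)$ and $\varepsilon'^\top A\varepsilon'=n\|z'\|^2_{(\widehat\Sigma'_\lambda)^{-1}}$. Let $\chi$ be an independent standard Gaussian vector. Conditionally on the design, (4) gives
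$$
Ee^{\varepsilon'^\top A\varepsilon'/(4M^2)}=Ee^{\chi^\top A^{1/2}\varepsilon'/(\sqrt2M)}\le Ee^{\chi^\top A\chi/4}=\det(I-A/2)^{-1/2}\le e^{\operatorname{Tr}A/2}.
$$
Thus $\|z'\|_{(\widehat\Sigma'_\lambda)^{-1}}\le2M\sqrt{(\widehat{\mathcal N}'(\lambda)+\ell)/n}$, except with probability $e^{-\ell}$.

*Step 2: transfer.* Put $\zeta_i=\min\{1,n\|Z_{im}-Z_i'\|\}$. Then $E[e^{\zeta_i}\mid\mathcal M_{i-1}]\le1+2/n$, so $\sum_i\zeta_i\le2\ell$ except with probability $e^{2-2\ell}\le e^{-\ell}$.

Each matrix $xx^\top$ formed from record $i$ changes by at most $2\zeta_i$ in trace norm. The noise is bounded by $2M$ and is $(1+2C_1)$-Lipschitz in the record, so $x_i\varepsilon_i$ changes by at most $4M\zeta_i$. Hence
$$
\|\widehat\Sigma-\widehat\Sigma'\|_{\rm tr}\le\frac{4\ell}n\le\frac\lambda3,\qquad
\|\widehat\Gamma-\widehat\Gamma'\|\le\frac{4\mu\ell}n,\qquad
\|z-z'\|\le\frac{8M\ell}n .
$$
So (9) holds without primes, with $\omega/2$ in place of $2T\ell/n$. Since $(1+\eta)/(1-\eta)\le1+2/T$ and $\ell/n\le1/12$, (7) follows.

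The resolvent identity gives $|\widehat{\mathcal N}(\lambda)-\widehat{\mathcal N}'(\lambda)|\le\|\widehat\Sigma-\widehat\Sigma'\|_{\rm tr}/\lambda\le1/3$. Also $\widehat\Sigma_\lambda'\preceq\frac43\widehat\Sigma_\lambda$. Therefore
$$
\|z\|_{\widehat\Sigma_\lambda^{-1}}\le2M\sqrt{\frac43\cdot\frac76\cdot\frac{\widehat{\mathcal N}(\lambda)+\ell}{n}}+\frac{8M}{\sqrt{12}}\sqrt{\frac\ell n},
$$
and (8) follows. The failure probabilities sum to at most $(T(8n+2n^2+n)+1)e^{-\ell}\le12Tn^2e^{-\ell}$. ∎

The bias argument in the next lemma is standard; see Blanchard and Mücke (2018) and Yi et al. (2025).

**Lemma 4.** *For $\lambda\in[\lambda_0,1]$ and every $f\in\mathbb R^n$,*
$$
|\mathcal G_{t,\lambda}f|_t^2\le(1+1/T)\|f\|_n^2,\qquad\|\mathcal G_{t,\lambda}f\|^2_{\widehat\Sigma_{t,\lambda}}\le2\|f\|_n^2. \tag{10}
$$
*If $\nu_g\ge r+1/2$, then on $\Omega$, with $C_b$ depending only on $r$, $C_1$ and the filter,*
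$$
\|b_{t,\lambda}\|_{\widehat\Sigma_{t,\lambda}}\le C_b\Big(\lambda^{\beta/2}+\mathbb 1_{r>1/2}\,\lambda^{1/2}(\ell/n)^{\min\{r,1\}/2}\Big)\le2C_b\big(\lambda^{\beta/2}+\sqrt{\ell/n}\big). \tag{11}
$$

*Proof.* With respect to $\|\cdot\|_n$, the map $f\mapsto\widehat\Sigma_{t,u}^{1/2}\mathcal G_{t,\lambda}f$ has squared norm at most $\sup_\sigma(\sigma+u)\sigma g_\lambda(\sigma)^2\le1+u/\lambda$. Taking $u=\omega$ and $u=\lambda$ proves (10).

For $0<\nu\le\nu_g$, Definition 1 gives
$$
(1-\sigma g_\lambda(\sigma))(\sigma+\lambda)^\nu\le2^\nu(1+\gamma_\nu)\lambda^\nu. \tag{12}
$$
If $r\le1/2$, operator monotonicity of $u\mapsto u^{2r}$ and (7) give $\|\widehat\Sigma_{t,\lambda}^{-r}\Sigma_t^r\|\le2^r$. Now use (12) with $\nu=r+1/2$.

If $r>1/2$, write $\Sigma_t^r=\widehat\Sigma_t^r+(\Sigma_t^r-\widehat\Sigma_t^r)$. Apply (12) to the two parts with $\nu=r+1/2$ and $\nu=1/2$, respectively. Then use (7) and
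$$
\|A^r-B^r\|\le c_r\|A-B\|^{\min\{r,1\}}\qquad(0\preceq A,B\preceq I).
$$
For $r\le1$, this is Theorem X.1.1 of Bhatia (1997). For $r>1$, it follows from the binomial series in $I-A$ and $I-B$, because $\sum_kk|\binom rk|<\infty$.

Finally, let $u=\sqrt{\ell/n}\le1$. For $1/2<r\le1$, we have $\lambda^{1/2}u^r\le\max\{\lambda,u\}^{\beta/2}\le\lambda^{\beta/2}+u$. For $r>1$, we have $\lambda^{1/2}u\le u$. This gives the second inequality in (11). ∎

### B.2. Proof of the parameter estimation and generalization errors (Theorem 1)

If $\lambda_0>1$, then $\epsilon_n\ge1/\sqrt{12}$ and $\|\hat\theta_t-\theta_t^*\|_{\Sigma_t}\le C_1$, so the parameter bound holds. Otherwise, work on the event $\Omega$ of Lemma 3 with $\Lambda=\Lambda_0$. It has probability at least $1-\delta$.

*Step 1: a fixed parameter.* Put $e_{t,\lambda}=\theta_{t,\lambda}-\theta_t^*$. We use the decomposition of Yi et al. (2025) into bias, variance and multi-stage error:
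$$
e_{t,\lambda}=b_{t,\lambda}+\mathcal G_{t,\lambda}\varepsilon_t+\mathcal G_{t,\lambda}f,\qquad
f_i=\max_a\langle x_{i,t+1}(a),\theta_{t+1,\lambda}\rangle-\max_a\langle x_{i,t+1}(a),\theta^*_{t+1}\rangle .
$$
Since $|f_i|\le\max_a|\langle x_{i,t+1}(a),e_{t+1,\lambda}\rangle|$, we have $\|f\|_n\le\|e_{t+1,\lambda}\|_{\widehat\Gamma_{t+1}}$. By (10),
$$
|\mathcal G_{t,\lambda}f|_t\le\rho_{t+1}|e_{t+1,\lambda}|_{t+1}.
$$
Since $(\sigma+\lambda)g_\lambda(\sigma)\le2$, we also have $|\mathcal G_{t,\lambda}\varepsilon_t|_t\le2\|z_t\|_{\widehat\Sigma_{t,\lambda}^{-1}}$. By (8), (11) and backward induction,
$$
|e_{t,\lambda}|_t\le\mathcal W_t(\lambda)+\mathcal B_t(\lambda),\qquad
\mathcal B_t(\lambda):=2C_b\big(\lambda^{\beta/2}+\sqrt{\ell/n}\big)+\rho_{t+1}\mathcal B_{t+1}(\lambda). \tag{13}
$$

*Step 2: selection.* The function $\mathcal W_t$ is nonincreasing and $\mathcal B_t$ is nondecreasing. For $\lambda'\le\lambda$, (13) therefore gives $|\theta_{t,\lambda}-\theta_{t,\lambda'}|_t\le2\mathcal W_t(\lambda')+2\mathcal B_t(\lambda)$. Hence $\operatorname{crit}_t(\lambda)\le2\mathcal W_t(\lambda)+2\mathcal B_t(\lambda)$.

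By the definition of the criterion, any two grid points satisfy $|\theta_{t,\lambda}-\theta_{t,\lambda'}|_t\le\operatorname{crit}_t(\lambda)+\operatorname{crit}_t(\lambda')$. Consequently, for every $\lambda\in\Lambda_0$,
$$
|\hat\theta_t-\theta_t^*|_t\le2\operatorname{crit}_t(\lambda)+|e_{t,\lambda}|_t\le5\big(\mathcal W_t(\lambda)+\mathcal B_t(\lambda)\big).
$$

*Step 3: the horizon.* By (7), $\rho_t^2\le e^{3/T}\mu$, so $\rho_{t+1}\cdots\rho_j\le e^{3/2}\mu^{(j-t)/2}$. Since $\mu\ge2$,
$$
\sum_{j=t}^T\mu^{(j-t)/2}M_j\le\mu^{(T-t)/2}\sum_{k\ge0}(k+1)2^{-k/2}\le12\mu^{(T-t)/2}.
$$
Unrolling both recursions and using (8) and Assumption 4, we obtain
$$
\mathcal W_t(\lambda)+\mathcal B_t(\lambda)\le C\mu^{(T-t)/2}\Big(\lambda^{\beta/2}+\sqrt{\lambda^{-s}/n}+\sqrt{\ell/n}\Big).
$$
Take the largest $\lambda\in\Lambda_0$ not exceeding $\max\{\lambda_0,n^{-1/(\beta+s)}\}$. Then $\lambda^{\beta/2}\le n^{-\kappa_0}+\lambda_0^{1/2}$ and $\lambda^{-s}/n\le2n^{-2\kappa_0}$. Since $\|\cdot\|_{\Sigma_t}\le\sqrt2\,|\cdot|_t$ by (7), the parameter bound follows.

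*Step 4: the policy.* A greedy action has gap at most $2\max_a|\langle x_t(h,a),\hat\theta_t-\theta_t^*\rangle|$. By (5) and (6) with $p=2$,
$$
\mathcal E(\hat\pi)\le\sum_{t=1}^T2\mu^{t/2}\|\hat\theta_t-\theta_t^*\|_{\Sigma_t}\le CT\mu^{T/2}\epsilon_n. \qquad∎
$$

### B.3. Proof of the generalization error under a margin (Theorem 2)

In this subsection, $c$ and $C$ depend only on the parameters listed in the theorem, and $n$ is large. Put $\Delta=n^{-\kappa}$, so that $\Delta\ge n^{-1/2}$. Substitution in Table 1 gives
$$
\begin{aligned}
\text{I:}&\quad\lambda_n^\beta=\Delta^{2+\alpha},\quad\lambda_n^{-s}/n=\Delta^{2+\alpha};\\
\text{II:}&\quad\lambda_n^\beta=\Delta^{2+\alpha},\quad(n\lambda_n)^{-1}=\Delta^2;\\
\text{III:}&\quad\lambda_n^\beta=1/n,\quad(n\lambda_n)^{-1}=\Delta^2.
\end{aligned} \tag{14}
$$
Since $r+s>0$, we have $\lambda_n\ge n^{-1+c}\ge\lambda_0$. Let $\lambda_*$ be the largest point of $\Lambda$ not exceeding $\lambda_n$. Then $\lambda_*>\lambda_n/2$. Put $J=|\Lambda|$, with $L=1$ in case (a) and $L=\ell$ in case (b).

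Steps 1–5 treat independent trajectories. Define
$$
G_t(h)=\max\Big\{\operatorname{gap}_t(h,a):q_t(x_t(h,a))\ge\max_{a'}q_t(x_t(h,a'))-1/n\Big\},\qquad u_t=E[G_t(H_t)^2],
$$
where $H_t$ is a fresh history drawn under $P$ and the expectation includes the data. We shall prove
$$
u_t\le CJ\Big((L\Delta)^{2+\alpha}+\sum_{j>t}u_j\Big). \tag{15}
$$
Fix $t$, and let $\Omega$ be the event of Lemma 3 for fold $t$. Since $\ell=\log^2n$, the probability of its complement decays faster than every power of $n$.

*Step 1: decomposition.* For $j>t$, let $\bar X_j$ have rows $\bar x_{i,j}^\top$, and put $K_j=\bar X_j\mathcal G_{j,\underline\lambda}$. Each $\bar x_{i,j}$ is a convex combination of the $x_{i,j}(a)$. Hence, on $\Omega$, (7) and (10) give
$$
\|\bar X_jz\|_n\le\|z\|_{\widehat\Gamma_j}\le\sqrt{3\mu}\,|z|_j,\qquad\|K_j\|\le\sqrt{6\mu}. \tag{16}
$$
Put $\bar G_{i,j}=V_j^*(H_{i,j})-\langle\bar x_{i,j},\theta_j^*\rangle$. By the definition of $\phi_j$, it lies in $[0,G_j(H_{i,j})]$. Backward induction in step 1 of Algorithm 2 gives
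$$
y_{i,j}=\langle x_{i,j},\theta_j^*\rangle+\xi_{i,j}+f^{\rm b}_{i,j}+f^{\rm g}_{i,j},
$$
where
$$
\xi_j=\varepsilon_j+K_{j+1}\xi_{j+1},\qquad
f_j^{\rm b}=\bar X_{j+1}b_{j+1,\underline\lambda}+K_{j+1}f^{\rm b}_{j+1},\qquad
f_j^{\rm g}=-\bar G_{j+1}+K_{j+1}f_{j+1}^{\rm g}.
$$
Therefore
$$
\theta_{t,\lambda}-\theta_t^*=\mathcal G_{t,\lambda}\xi_t+w_\lambda^{\rm b}+w_\lambda^{\rm g},\qquad
w_\lambda^{\rm b}=b_{t,\lambda}+\mathcal G_{t,\lambda}f_t^{\rm b},\quad w_\lambda^{\rm g}=\mathcal G_{t,\lambda}f_t^{\rm g}.
$$

For $r>1/2$ and large $n$, we have $(\ell/n)^{\min\{r,1\}/2}\le n^{-r/\beta}\le\lambda_n^r$. So, for every $r$, the first bound in (11) is at most $C\lambda_n^{\beta/2}$ whenever $\lambda\le\lambda_*$. By (10) and (16), on $\Omega$ and for all grid points $\lambda\le\lambda_*$,
$$
\|w_\lambda^{\rm b}\|^2_{\widehat\Sigma_{t,\lambda}}\le C\lambda_n^\beta,\qquad
\|w_\lambda^{\rm g}\|^2_{\widehat\Sigma_{t,\lambda}}\le C\sum_{j>t}\|\bar G_j\|_n^2. \tag{17}
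$$
For $j>t$, the function $G_j$ is independent of fold $t$. Thus $E\|\bar G_j\|_n^2\le u_j$.

*Step 2: the propagated noise.* Enlarge the $\sigma$-fields $\mathcal F_j$ of fold $t$ by folds $t+1,\dots,T$ and the fresh history $H_t$. This preserves (4). Put
$$
\tilde K_j=K_j\mathbb 1\{\|K_j\|\le\sqrt{6\mu}\},\qquad\tilde\xi=\sum_{j=t}^T\tilde K_{t+1}\cdots\tilde K_j\,\varepsilon_j ,
$$
where an empty product is the identity. Then $\tilde\xi=\xi_t$ on $\Omega$.

The matrix multiplying $\varepsilon_j$ is $\mathcal F_j$-measurable, and so are $\varepsilon_t,\dots,\varepsilon_{j-1}$. Applying (4) for $j=T,\dots,t$ in turn gives, for $\mathcal F_t$-measurable $v$,
$$
E[e^{v^\top\tilde\xi}\mid\mathcal F_t]\le e^{\bar\sigma^2\|v\|^2/2},\qquad\bar\sigma^2=T^2\sum_{k=0}^{T-1}(6\mu)^k .
$$
By (10), the functional $f\mapsto\langle x,\mathcal G_{t,\lambda}f\rangle$ has Euclidean norm at most $\sqrt2\,\psi_\lambda(x)$. Let $U$ be the maximum of $|\langle x,\mathcal G_{t,\lambda}\tilde\xi\rangle|/\psi_\lambda(x)$ over $\lambda\in\Lambda$ and $x\in\{x_t(H_t,a):a\in\mathcal A_t\}$, with $0/0=0$. Then
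$$
P(U>u\mid H_t)\le2\mu J\exp\big(-u^2/(4\bar\sigma^2)\big). \tag{18}
$$

*Step 3: the scores.* Put $w_\lambda=w_\lambda^{\rm b}+w_\lambda^{\rm g}$ in Regimes I and II, and $w_\lambda=w_\lambda^{\rm g}$ in Regime III. Let
$$
B=\max_a\ \max_{\lambda\in\Lambda,\ \lambda\le\lambda_*}|\langle x_t(H_t,a),w_\lambda\rangle| .
$$
Bound the squared maximum by a sum of squares. Then (5), (7), (14) and (17) give
$$
E[B^2\mathbb 1_\Omega]\le CJ\Big(\Delta^{2+\alpha}+\sum_{j>t}u_j\Big). \tag{19}
$$
In Regime III, (14), (17) and the Cauchy–Schwarz inequality give $|\langle x,w^{\rm b}_\lambda\rangle|\le C'\psi_\lambda(x)$ for a constant $C'$. So in every regime, on $\Omega$, for $x=x_t(H_t,a)$ and all grid points $\lambda\le\lambda_*$,
$$
|\langle x,\theta_{t,\lambda}-\theta_t^*\rangle|\le(U+C')\psi_\lambda(x)+B. \tag{20}
$$

In case (a), set $\Xi=U+C'$ and $\Omega'=\Omega$. In case (b), set $\Xi=2\ell$ and $\Omega'=\Omega\cap\{U+C'\le\ell\}$. By (18), the complement of $\Omega'$ has probability at most $C\Delta^{2+\alpha}$, and
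$$
P(\Xi>uL\mid H_t)\le Ce^{-cu^2}\qquad(u>0). \tag{21}
$$
We claim that, on $\Omega'$,
$$
|q_t(x)-\langle x,\theta_t^*\rangle|\le\Xi\,\psi_{\lambda_*}(x)+B. \tag{22}
$$
In case (a), this is (20). In case (b), (20) shows that $Q=\langle x,\theta_t^*\rangle$ is within distance $B$ of every $I_\lambda(x)$ with $\lambda\le\lambda_*$. After the projection onto $I_{\lambda_*}(x)$, the error is therefore at most $2\ell\psi_{\lambda_*}(x)+B$. The projection $\Pi_I$ onto an interval satisfies
$$
|\Pi_I(q)-Q|\le\max\{|q-Q|,\operatorname{dist}(Q,I)\},
$$
so the later projections preserve this bound.

*Step 4: the gaps.* Define
$$
\Psi^2=\frac3n\max_a\|x_t(H_t,a)\|^2_{(\Sigma_t+\lambda_*I)^{-1}},
$$
which depends only on $H_t$. On $\Omega$, (7) gives $\psi_{\lambda_*}(x_t(H_t,a))\le\Psi$. Moreover,
$$
E\Psi^2\le\frac{3\mu\mathcal N_t(\lambda_*)}n,\qquad\Psi^2\le\frac3{n\lambda_*}. \tag{23}
$$
Write $G=G_t(H_t)$ and $\operatorname{mar}=\operatorname{mar}_t(H_t)$. By (22), $G\le2B+1/n+2\Xi\Psi$ on $\Omega'$. Since $G>0$ implies $\operatorname{mar}\le G$, on $\Omega'$ we have
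$$
G^2\le36B^2+(3/n)^2\,\mathbb 1\{\operatorname{mar}\le3/n\}+(6\Xi\Psi)^2\,\mathbb 1\{\operatorname{mar}\le6\Xi\Psi\}.
$$
The first term is controlled by (19). The second has expectation at most $C_m(3/n)^{2+\alpha}\le C\Delta^{2+\alpha}$.

In Regime I, (14), (21) and (23) bound the expectation of the third term by $CL^2E\Psi^2\le CL^2\Delta^{2+\alpha}$.

In Regimes II and III, (14) and (23) give $\Psi\le C\Delta$. Split according to $\Xi\le L$ and $2^{k-1}L<\Xi\le2^kL$ for $k\ge1$. Using (21) conditionally on $H_t$ and then Assumption 6, the expectation of the third term is at most
$$
C\sum_{k\ge0}(2^kL\Delta)^{2+\alpha}e^{-c4^k}\le C(L\Delta)^{2+\alpha}.
$$
Outside $\Omega'$, use $G\le2T$. This proves (15).

*Step 5: conclusion for independent data.* Backward induction in (15) gives $u_t\le CJ^T(L\Delta)^{2+\alpha}$. Hence
$$
EG\le L\Delta\,P(\operatorname{mar}\le L\Delta)+\frac{u_t}{L\Delta}\le CJ^T(L\Delta)^{1+\alpha}. \tag{24}
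$$
Now apply (6) with $p=1$. In case (a), $J=L=1$. In case (b), $J\le\log_2n$ and $L=\log^2n$. These are the stated bounds.

*Step 6: mixing data.* Let $\zeta=n^{-T(T+4)}$. In both cases, $\tau_m\le n^{-(T+2)^2-\alpha}$ for large $n$. By Lemma 1 and Markov's inequality, all $Tn$ records used are within $\zeta$ of their independent copies, except with probability
$$
Tn\tau_m/\zeta\le Tn^{-1-\alpha}\le T\Delta^{1+\alpha}.
$$
Work on this event. Use primes for the run of Algorithm 2 on the copies, which is well defined because the algorithm reads only records.

A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm with the same constant. Also, $g_\lambda$ is $\lambda^{-2}$-Lipschitz and $1/\lambda\le n/12$. Thus, as maps from $(\mathbb R^n,\|\cdot\|_n)$ to $\mathbb R^d$,
$$
\|\mathcal G_{j,\lambda}\|\le n/12,\qquad\|\mathcal G_{j,\lambda}-\mathcal G'_{j,\lambda}\|\le n^2\zeta .
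$$

Put $\zeta_t=n^{-t(T+4)}$. We show by backward induction on $t$ that $\|\bar x_{i,j}-\bar x'_{i,j}\|\le\zeta_t$ for all $j>t$ and all records. This is vacuous for $t=T$.

Assume it for $t$. On fold $t$, the recursion for $y_j$ gives $\|y_j\|_n\le n^{T-j}$ and
$$
\|y_j-y'_j\|_n\le\big(1+n^{T-j}+n^{T-j+1}\big)\zeta_t+\frac n{12}\|y_{j+1}-y'_{j+1}\|_n .
$$
Hence $\|y_j-y_j'\|_n\le n^{T-j+2}\zeta_t$. It follows that $\|\theta_{t,\lambda}\|\le n^T$ and $\|\theta_{t,\lambda}-\theta_{t,\lambda}'\|\le n^{T+2}\zeta_t$.

Let $x,x'$ lie in the unit ball with $\|x-x'\|\le\zeta$. The radii of $I_\lambda(x)$ and $I'_\lambda(x')$ differ by at most $\ell n^{-1/2}(\lambda^{-1/2}+\lambda^{-3/2})\zeta\le n^2\zeta$. A projection onto an interval is the median of the point and the two endpoints, so it is 1-Lipschitz in these three numbers for the maximum norm. Therefore
$$
|q_t(x)-q_t'(x')|\le3n^{T+2}\zeta_t. \tag{25}
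$$
The unnormalized weights sum to at least $1/n$. So the normalized weights differ by at most $12\mu n^{T+3}\zeta_t$ in $\ell^1$ norm. For $n\ge13\mu$, this gives $\|\bar x_{i,t}-\bar x'_{i,t}\|\le n^{T+4}\zeta_t=\zeta_{t-1}$, completing the induction.

By (25), $|q_t-q_t'|\le3n^{-2}\le1/(2n)$ on the unit ball. An action that maximizes $q_t$ is thus within $1/n$ of maximizing $q_t'$, and its gap is at most $G'_t$. Apply (24) to $G_t'$ and use (6). On the exceptional event, use $\mathcal E(\hat\pi)\le2T$. ∎

### B.4. Proof of the lower bounds (Theorem 3)

Both constructions use Assouad's hypercube method, with two actions, 0 and 1, at every stage.

*The testing step.* Let $c\le1/4$ and $n\lambda\ge1$. For $v\in\{\pm1\}^d$, put $\theta^v=c(n\lambda)^{-1/2}v$. At one distinguished stage, every feature is a multiple of a basis vector $e_j$, the covariance is at most $\lambda I$, and the reward is $\pm1$ with mean $\langle x,\theta^v\rangle$. This reward is recorded in the next state. All other rewards vanish, and nothing else in the model depends on $v$.

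For $|u|\le1/2$, the Kullback–Leibler divergence between random signs of means $u$ and $-u$ is $u\log\frac{1+u}{1-u}\le4u^2$. So the laws of the data under two sign vectors that differ in one coordinate have divergence at most $4n\lambda\cdot c^2/(n\lambda)\le1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Under the uniform prior on $v$, every guess of $v_j$ is therefore wrong with probability at least $1/4$.

We also record a way to check Assumption 4. If $\Sigma\preceq\lambda I$ in dimension $d\le\lambda^{-s}$, then for all $u>0$,
$$
\mathcal N(u)\le\frac{d\lambda}{\lambda+u}\le d(\lambda/u)^s\le u^{-s}. \tag{26}
$$

*Part (a).* Put $\Delta=n^{-\kappa}$ and $\lambda=\lambda_n$. We have $(2+\alpha)\kappa\le1$ in Regimes I and II and $(2+\alpha)\kappa>1$ in Regime III. By (14), $\lambda^\beta=\max\{\Delta^{2+\alpha},1/n\}$. The inequalities $\kappa\ge\kappa_1$ and $\kappa\ge\max\{\kappa_2,\kappa_3\}$ then give, respectively,
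$$
1\le n\lambda^\beta\le\lambda^{-s},\qquad n\lambda\Delta^2\le1.
$$
Set
$$
c=2^{-r-2},\quad d=\lfloor n\lambda^\beta\rfloor,\quad\varrho=\Delta\sqrt{n\lambda}\le1,\quad w=\frac{(c\Delta)^\alpha}{2d},\quad w'=\frac{\lambda-w\varrho^2}2 .
$$
Since $2d\ge n\lambda^\beta\ge n\Delta^{2+\alpha}$, we have $w'\ge0$. Also $dw\le1/2$ and $dw'\le\lambda^{1-s}/2\le1/2$.

The distinguished stage is the first, and the logging policy is uniform. For each $j\le d$, there are two initial states.

- A *decision state*, of probability $w$, where action 1 has feature $\varrho e_j$ and action 0 has feature $0$.
- An *auxiliary state*, of probability $w'$, where both actions have feature $e_j$.

The remaining mass is placed on a state with zero features. All later features vanish.

Then $\theta_1^*=\theta^v$ and $\Sigma_1=(\lambda/2)I$. Assumption 4 follows from (26). Assumption 3 holds because
$$
\|\Sigma_1^{-r}\theta^v\|^2=\frac{4^rc^2d}{n\lambda^\beta}\le1 .
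$$
The only positive gap is $c\Delta$, and it occurs with probability $(c\Delta)^\alpha/2$. So Assumption 6 holds.

The action chosen at the $j$-th decision state is a guess of $v_j$, and a wrong guess costs $wc\Delta$. Averaged over $v$, the expected generalization error is at least $dwc\Delta/4=(c\Delta)^{1+\alpha}/8$.

*Part (b).* We place the hypercube behind a combination lock, a standard device in reinforcement learning lower bounds. Set
$$
c=\tfrac14,\qquad\lambda=n^{-1/(\beta+s)},\qquad d=\lfloor\lambda^{-s}\rfloor,\qquad\varrho^2=\mu^Td\lambda .
$$
The condition on $n$ says that $\mu^T\lambda^{1-s}\le1$. Hence $\varrho\le1$ and $\mu^T\lambda\le1$.

The logging policy chooses action 1 with probability $1/\mu$ at every stage. The states before stage $T$ are constant. Stage $T$ is distinguished, and its state $j$ is uniform on $\{1,\dots,d\}$. Its feature is $\varrho e_j$ if all $T$ actions equal 1, and $0$ otherwise. Then $\Sigma_T=\lambda I$, (26) applies, and $\|\Sigma_T^{-r}\theta^v\|^2=c^2d\lambda^s\le1$.

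If the first $T-1$ actions equal 1, the wrong final action has gap
$$
\bar\Delta=c\varrho(n\lambda)^{-1/2}=\tfrac14\sqrt{\mu^Td/n},\qquad\text{where }\tfrac12\lambda^\beta\le d/n\le\lambda^\beta=n^{-2\kappa_0}.
$$

For $t<T$, let the feature be $e_1$ if the first $t$ actions equal 1, and $0$ otherwise. Then (3) holds with $\theta_t^*=Ve_1$, where $V\in[0,\bar\Delta]$ is the optimal value. The covariance $\Sigma_t=\mu^{-t}e_1e_1^\top$ satisfies Assumption 4. Assumption 3 holds because $\mu^{tr}V\le(\mu^T\lambda)^{\beta/2}\le1$.

A policy that plays 0 before stage $T$ has value zero. So does the policy that plays 1 before stage $T$ and then always plays 0. We may therefore assume that the learned policy plays 1 at the first $T-1$ stages. Its final action in state $j$ is a guess of $v_j$, and a wrong guess costs $\bar\Delta/d$. Averaged over $v$, the expected generalization error is at least
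$$
\frac{\bar\Delta}4\ge\frac{\mu^{T/2}n^{-\kappa_0}}{16\sqrt2}\ge\frac{\mu^{T/2}n^{-\kappa_0}}{23}. \qquad∎
$$
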